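# LINEAR CONVERGENCE OF A MINIMAX METHOD WITH EXACT LINE-SEARCHES

Claude

*Autonomous unpublished manuscript*

## Abstract

Han [1978] showed that his variable metric minimax method converges superlinearly, provided that unit stepsizes are eventually taken. We show that unit stepsizes cannot be traded for exact line-searches. Suppose that exactly two functions are active at a solution satisfying Han's regularity, strict complementarity and second order conditions. The rate is then governed by a curvature ratio $K$, which depends on a tangent direction and is a single number in the plane. If the functions are strongly convex and the values of $K$ avoid a fixed closed set of measure zero, then from every starting point and every starting matrix the method either terminates or converges only linearly. If the Lagrangian Hessian is positive definite and just one value of $K$ avoids that set, the convergence is only linear for typical starting data near the solution and its Hessian. We compute the rate of these runs, which can be arbitrarily close to one. On an open class of problems with three active functions, the same starting data give superlinear convergence.

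## 1. Introduction

We are concerned with minimizing

$$\psi(x)=\max_{i=1,\dots,m} f_i(x),\qquad x\in R^n,\quad n\ge 2, \tag{1.1}$$

where the functions $f_i$ have locally Lipschitz second derivatives. Han's method [7,8] obtains a direction $d_k$ from the quadratic program

$$\min_{(d,\delta)}\ \delta+\tfrac12 d^TB_kd\qquad\text{s.t.}\quad f_i(x_k)+f_i'(x_k)^Td\le\delta,\quad i=1,\dots,m, \tag{1.2}$$

and revises $B_k$ by Powell's scheme [14]. The superlinear convergence theorems of [7] all assume that the stepsize is eventually one. It is natural to ask whether they survive when the stepsize is the one that makes $\psi$ smallest. For one smooth, strongly convex function, the BFGS method with exact line-searches is Q-superlinear [6,13], although its Q-order can be one [10]. Searches that locate the kinks of a max function are also available [12].

Maratos [11] observed that a unit step can increase a nonsmooth merit function arbitrarily near a solution, and many remedies followed [see 4,16, for instance]. That observation concerns a single step and does not determine the rate of a run. The closest lower bound known to us is Yuan's example [15] of a linearly convergent run of a trust region method. For BFGS applied directly to a nonsmooth function, linear rates on particular functions are given by Lewis and Overton [9] and by Chen [5]. Chen's proof, like ours, uses an attracting cycle in normalized variables.

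Our lower bound needs neither a specially built problem nor a specially chosen start. We attach to a solution with two active functions a curvature ratio $K$, and we define a closed null set $E\subset[0,\infty)$ which does not depend on the problem. Under the conditions of Section 2, with exact line-searches, we prove the following.

1. If $K$ takes no value in $E$, every infinite run converging to the solution is at best linear, whenever the matrices and their inverses are bounded and satisfy Han's approximation condition (Theorem 4.3). For strongly convex functions and Powell's scheme this covers every run that does not terminate (Corollary 4.4).
2. If the Lagrangian Hessian is positive definite and $K$ takes some value outside $E$, typical nearby starting data give an infinite run with an explicit linear rate (Theorem 4.6). The condition on $K$ holds whenever $K$ is not constant.

The cause is that the search keeps returning the iterates to the surface on which the two functions agree. With three active functions this need not happen, and the method can be superlinear again (Theorem 4.7).

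Section 2 gives the assumptions and defines $K$. Section 3 describes the method and its basic estimates, and Section 4 contains the rate theorems.

Norms are Euclidean, and $\angle(x,u)$ is the angle between the lines spanned by $x$ and $u$. As in [7], $L(x,v)=\sum v_if_i(x)$, and primes on $L$ denote derivatives in $x$. The letter $M$ denotes positive constants, not always the same.

## 2. Optimality Conditions

Throughout, $(x^*,v^*)$ is a stationary pair. Thus $v^*\ge0$, $\sum v_i^*=1$, $L'(x^*,v^*)=0$, and $v^*$ vanishes outside $I^*=\{i:f_i(x^*)=\psi(x^*)\}$. We translate so that $x^*=0$ and $\psi(0)=0$. We always assume the conditions of [7, Theorem 4.6]:

- (a) *Strict complementarity:* $v_i^*>0$ for $i\in I^*$.
- (b) *Regularity:* the vectors $(f_i'(0),1)$, $i\in I^*$, are linearly independent.
- (c) *Second order sufficiency:* $H=L''(0,v^*)$ is positive definite on $\Omega=\{u:f_i'(0)^Tu=0,\ i\in I^*\}$.

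Let the columns of $Z$ be an orthonormal basis of $\Omega$, and put $P=ZZ^T$ and $G=Z(Z^THZ)^{-1}Z^T$. Define

$$\ell(x)=L(x,v^*),\qquad c_i=f_i-\ell\quad(i\in I^*),\qquad \chi(x)=\max_{i\in I^*}|c_i(x)|/\|x\|^2 .$$

Then $\sum v_i^*c_i=0$, and $\psi=\ell+\max c_i$ near the origin.

When $I^*=\{1,2\}$ we call the surface $f_1=f_2$ the *ridge*. On it, $c_1=c_2=0$. For $0\ne u\in\Omega$ we define

$$K(u)=\max_{i=1,2}\frac{u^Tc_i''(0)u}{u^THu}=\max_{i=1,2}\frac{u^Tf_i''(0)u}{u^THu}-1\ \ge 0 . \tag{2.1}$$

This ratio is unchanged by linear changes of variables, and it is constant if $n=2$. Every constant $K>0$ occurs, in every dimension, for the strongly convex quadratics

$$f_1(x)=2Ka^Tx+\tfrac12(K+1)\|x\|^2,\qquad f_2(x)=-a^Tx+\tfrac14\|x\|^2,\qquad a\neq0. \tag{2.2}$$

Here $v^*=(1,2K)/(2K+1)$ and $H=I$.

The next lemma solves the one-dimensional problem to which the line-search will reduce. We write $\gamma=\sqrt{K/(K+2)}$.

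**Lemma 2.1** Let $K,b>0$ and $w\in R$, and put

$$p(\beta)=K(1+\beta^2)-2(K+1)w\beta,\qquad \varphi(\beta)=\beta^2+\max\{p(\beta),-bp(\beta)\}.$$

Then $\varphi$ has a unique minimizer $\beta_K(w)$, and $|\beta_K(w)|\le\gamma$. If $|w|\le\gamma$, the minimizer is $w$. If $|w|>\gamma$, it is the zero of $p$ strictly between $0$ and $w$, and neither $\beta^2+p$ nor $\beta^2-bp$ is stationary there.

*Proof:* By symmetry let $w\ge0$. Put $Q=\beta^2+p=(K+1)(\beta-w)^2+\text{const}$. We have $\varphi\ge Q$, $\varphi\ge\beta^2$ and $p(w)=K-(K+2)w^2$. If $w\le\gamma$, then $\varphi(w)=Q(w)$, which settles this case.

Otherwise $p'<0$ on $[0,w]$ and $p(0)>0>p(w)$, so $p$ has one zero $\bar\beta$ in $(0,w)$. There $\varphi=Q=\bar\beta^2$. Since $Q$ is larger to the left of $\bar\beta$ and $\beta^2$ is larger to the right, $\bar\beta$ is the unique minimizer. Also $Q'(\bar\beta)<0<2\bar\beta-bp'(\bar\beta)$. Finally, $K(1+\bar\beta^2)=2(K+1)w\bar\beta\ge2(K+1)\bar\beta^2$ gives $\bar\beta\le\gamma$. ∎

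## 3. The Method

Given $x_k$ and a positive definite $B_k$, let $(d_k,\delta_k)$ solve (1.2), with multiplier $v_{k+1}$. The run terminates if $d_k=0$. Otherwise $d_k$ is a descent direction for $\psi$, and $x_{k+1}=x_k+\alpha_kd_k$. Han requires

$$\psi(x_{k+1})-\psi(x_k)\le-\omega\alpha_kd_k^TB_kd_k,\qquad 0<\omega<\tfrac12 . \tag{3.1}$$

We call $\alpha_k$ *exact* if it minimizes $\psi(x_k+\alpha d_k)$ over $0\le\alpha\le\tau$. Here $\tau\ge2$ is fixed, and $\tau=\infty$ is allowed if $\psi$ is convex. Stepsizes are exact unless we say otherwise. In the local arguments we may take $\tau$ finite: the minimizers will be found to lie in $(0,2)$, and for convex $\psi$ they are then the minimizers on the half-line.

*Powell's scheme* sets $s=x_{k+1}-x_k$, $y=L'(x_{k+1},v_{k+1})-L'(x_k,v_{k+1})$ and

$$z=\theta y+(1-\theta)B_ks,\qquad B_{k+1}=B_k-\frac{B_kss^TB_k}{s^TB_ks}+\frac{zz^T}{s^Tz}.$$

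Here $\theta=1$ if $s^Ty\ge0.2\,s^TB_ks$, and $\theta=0.8\,s^TB_ks/(s^TB_ks-s^Ty)$ otherwise.

The next two lemmas concern one step from a pair $(x,B)$. Their estimates are uniform for small $x\neq0$ and for $B$ in a compact set of positive definite matrices.

**Lemma 3.1** The direction $d$ and multiplier $v$ satisfy $\|d\|+\|v-v^*\|=O(\|x\|)$, $\|x\|=O(\|d\|)$ and

$$x+d=-G(B-H)d+O(\|x\|^2). \tag{3.2}$$

For bounded $\alpha$ and $i\in I^*$,

$$\begin{aligned}
c_i(x+\alpha d)&=(1-\alpha)c_i(x)+\tfrac12\alpha^2d^Tc_i''(0)d+O(\|x\|^3),\\
\ell(x+\alpha d)&=\tfrac12(x+\alpha d)^TH(x+\alpha d)+O(\|x\|^3).
\end{aligned} \tag{3.3}$$

The $\alpha$-derivatives of these remainders are also $O(\|x\|^3)$.

*Proof:* Consider the linear system in $d$, $\delta$ and $(v_i)_{i\in I^*}$,

$$Bd+\sum_{i\in I^*}v_if_i'(x)=0,\qquad\sum_{i\in I^*}v_i=1,\qquad f_i(x)+f_i'(x)^Td=\delta\quad(i\in I^*).$$

At $x=0$ it is nonsingular by (b), with solution $(0,0,v^*)$. For small $x$ the solution moves by $O(\|x\|)$. By (a), and because $f_i(0)<0$ for $i\notin I^*$, it is the unique Kuhn-Tucker point of (1.2).

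Subtracting from the last equations their $v^*$-average gives $c_i(x)+c_i'(x)^Td=0$. Taylor's theorem now yields (3.3) and $(I-P)(x+d)=O(\|x\|^2)$. Projecting the first equation onto $\Omega$ gives $P(Bd+Hx)=O(\|x\|^2)$. Since $G=GP$ and $GH$ is the identity on $\Omega$, we get (3.2), which implies $\|x\|=O(\|d\|)$. ∎

**Lemma 3.2** If $\min_{i\in I^*}|c_i(x)|/\|x\|^2$ is large enough, then an exact stepsize satisfies $|1-\alpha|=O(1/\chi(x))$, and at least two of the functions $f_i$, $i\in I^*$, attain the maximum at $x+\alpha d$.

*Proof:* By (3.3), $\psi(x+\alpha d)=\max_i(1-\alpha)c_i(x)+O(\|x\|^2)$. The $c_i(x)$ have mean zero with positive weights, so the first term is at least a positive constant times $|1-\alpha|\max_i|c_i(x)|$. Comparison with $\alpha=1$ gives the estimate. The derivative of $f_i$ along the line is $-c_i(x)+O(\|x\|^2)\ne0$. Hence an interior minimizer cannot be a point where only one function is active. ∎

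To control the matrices we use the function $\Psi(B)=\operatorname{tr}B-\log\det B-n\ge0$ of Byrd and Nocedal [3]; see Al-Baali [2] for damped updates in smooth minimization. The method is invariant under linear changes of variables, so we may take $H=I$ whenever $H$ is positive definite. For $t=s^Ty/\|s\|^2>0$ put

$$D(s,y)=\frac{\|y\|^2}{s^Ty}-1-\log t=(t-1-\log t)+\frac{\|y-ts\|^2}{t\|s\|^2}\ \ge0 .$$

An upper bound on $D$ bounds $t$, $1/t$ and $\|y\|/\|s\|$. Also, $D\to0$ implies $\|y-s\|/\|s\|\to0$.

The trace and determinant formulas give $\Psi(B_{k+1})-\Psi(B_k)=D(s,z)-D(s,B_ks)$. The function $D(s,\cdot)$ is convex, and $0.8\le\theta\le1$ if $s^Ty>0$. In that case, therefore,

$$\Psi(B_{k+1})\le\Psi(B_k)+D(s,y)-0.8\,D(s,B_ks). \tag{3.4}$$

Suppose in particular that $H=I$, $x_k$ is small, $B_k$ is near $I$ and $0<\alpha_k\le2$. Lemma 3.1 gives $y=s+O(\|x_k\|\|s\|)$. Hence $\theta=1$ and

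$$\Psi(B_{k+1})+D(s,B_ks)\le\Psi(B_k)+O(\|x_k\|^2). \tag{3.5}$$

The following theorem lets us treat all starting data. For a related method, Abbasov [1, Lemma 3] obtains its conclusions about the matrices by assuming estimates on the iterates and multipliers.

**Theorem 3.3** Let all $f_i$ be strongly convex and let Powell's scheme be used. From any $x_0$ and any positive definite $B_0$, the run either terminates at $x^*$ or converges to $x^*$ at least R-linearly. In the latter case $B_k$ and $B_k^{-1}$ are bounded and $\|(B_k-H)d_k\|/\|d_k\|\to0$.

*Proof:* Termination occurs only at a stationary point, and $x^*$ is the only one. Consider an infinite run, take $H=I$, and let $f_i''\succeq\mu I$ with $\mu>0$. The iterates stay in a compact convex level set, so $a_k=D(s_k,y_k)\le M_1$ for some $M_1>0$.

Put $b_k=D(s_k,B_ks_k)$, and call $k$ *good* if $b_k\le2.5(\Psi(B_0)+M_1)$. By (3.4), at least half of the first $k$ indices are good, for every $k$. At a good index, dropping subscripts,

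$$\|d\|^2\le M\,d^TBd,\qquad\|Bd\|\le M\|d\|.$$

Since $Bd=-L'(x,v)$, the directions at good indices are bounded.

Let $\Delta=\psi(x)-\delta=\psi(x)-L(x,v)+d^TBd$, so that $\Delta\ge d^TBd$. Strong convexity gives $0\ge L(0,v)\ge L(x,v)-\|Bd\|^2/(2\mu)$. At a good index it follows that

$$\psi(x)\le\Delta+L(x,v)\le M\Delta,\qquad \psi(x+\alpha d)\le\psi(x)-\alpha\Delta+M\alpha^2\Delta\quad(0\le\alpha\le1).$$

Thus good steps reduce $\psi$ by a fixed factor, and no step increases it. As $\psi(x)\ge\ell(x)\ge\mu\|x\|^2/2$, the convergence is R-linear.

At a good index we also have $\Delta\le\psi(x)-\ell(x)-\ell'(x)^Td=O(\|x\|)$. This gives $d=O(\|x\|^{1/2})$. It also gives $v_i=O(\|x\|)$ for $i\notin I^*$, because $\psi(x)-L(x,v)\le\Delta$. Then $L'(0,v)=-Bd+O(\|x\|)$ and (b) give $v-v^*=O(\|x\|^{1/2})$. So $a_k=O(\|x_k\|+\|x_{k+1}\|^2)$, which is summable over the good indices.

At the other indices $a_k\le0.4\,b_k$. By (3.4), $\Psi(B_k)+0.4\sum_{j<k}b_j$ is bounded. The remaining assertions follow. ∎

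## 4. Rate of Convergence

Until Theorem 4.7 we assume $I^*=\{1,2\}$. We use the approximation condition

$$B_k\text{ and }B_k^{-1}\text{ are bounded},\qquad\|P(B_k-H)Pd_k\|/\|d_k\|\to0. \tag{4.1}$$

For a run converging to $x^*$ with such bounded matrices, Lemma 3.1 shows that the limit in (4.1) is equivalent to the one in [7, Theorem 4.4]. With unit stepsizes that theorem gives $\|x_{k+2}\|/\|x_k\|\to0$.

**Definition:** Let $0\ne u\in\Omega$ and $K=K(u)>0$. Number the two functions so that the maximum in (2.1) is attained at $i=1$. A sequence of nonzero points $x_k\to0$ has *type* $(u,w)$ if

$$\angle(x_k,u)\to0,\qquad \frac{c_1(x_k)}{x_k^THx_k}\to K-(K+1)w .$$

We put

$$w_0=\frac K{K+1},\qquad R_K(w)=\frac{3K+2-K/w^2}{2K+2}. \tag{4.2}$$

Points on the ridge correspond to $w=w_0$. Note that $0<w_0<\gamma$, and that $R_K(w)\le w_0$ for $0<|w|\le\gamma$.

**Lemma 4.1** Let the pairs $(x_k,B_k)$, which need not form a run, satisfy (4.1), and let $\{x_k\}$ have type $(u,w)$. Put $x_k^+=x_k+\alpha_kd_k$ and $\beta=\beta_K(w)$. Then $\alpha_k\to1-\beta$ and $x_k^+=\beta x_k+o(\|x_k\|)$. Moreover:

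1. If $0<|w|\le\gamma$, then $\{x_k^+\}$ has type $(u,R_K(w))$.
2. If $|w|>\gamma$, then $x_k^+$ is on the ridge for large $k$.
3. If $w=0$, then $x_k^+\ne0$ for large $k$, and $\chi(x_k^+)\to\infty$.
4. If $w\le w_0$, then for each $\omega<\frac12$ condition (3.1) holds for large $k$.

All assertions except (2) remain true if the stepsizes are changed by $o(1)$.

*Proof:* Since $c_1(x_k)=O(\|x_k\|^2)$, we have $(I-P)x_k=O(\|x_k\|^2)$, and by (3.2) the same holds for $(I-P)d_k$. Then (3.2) and (4.1) give $d_k=-x_k+o(\|x_k\|)$. Put $q_k=\frac12x_k^THx_k$. By (3.3),

$$\ell(x_k+\alpha d_k)/q_k\to(1-\alpha)^2,\qquad c_1(x_k+\alpha d_k)/q_k\to p(1-\alpha),$$

uniformly on bounded intervals, together with first derivatives. As $c_2=-bc_1$ with $b=v_1^*/v_2^*$, we obtain $\psi(x_k+\alpha d_k)/q_k\to\varphi(1-\alpha)$. Lemma 2.1 gives $\alpha_k\to1-\beta\in(0,2)$ and the formula for $x_k^+$.

If $\beta\ne0$, then $c_1(x_k^+)/(x_k^{+T}Hx_k^+)\to p(\beta)/(2\beta^2)$. For $\beta=w$ this is (1). If $w=0$, then $c_1(x_k^+)/q_k\to K$ and $x_k^+=o(\|x_k\|)$, which is (3).

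If $x_k^+$ is off the ridge, the one active function is stationary along the line at $x_k^+$. For $|w|>\gamma$ this cannot happen infinitely often, by the last assertion of Lemma 2.1. This proves (2).

If $w\le w_0$, then $p(1)\ge0$, $p(\beta)\ge0$ and $\beta\ge w$. Hence

$$\varphi(1)-\varphi(\beta)=(K+1)(1-\beta)(1+\beta-2w)\ge1-\beta.$$

Since $d_k^TB_kd_k/q_k\to2$, we get (4). Only the proof of (2) used more about the stepsizes than their limit. ∎

**Definition:** For $K>0$, start from $w_0$ and put $w_{j+1}=R_K(w_j)$ as long as $0<|w_j|\le\gamma$. If this produces a term with $|w_{N-1}|>\gamma$, we call $N=N(K)$ the *period* of $K$, and we set

$$\beta_j=\beta_K(w_j)\quad(0\le j<N),\qquad\rho(K)=|\beta_0\beta_1\cdots\beta_{N-1}|^{1/N}\in(0,\gamma].$$

The set $E$ consists of zero and all $K>0$ which have no period.

**Lemma 4.2** The set $E$ is closed, has measure zero, and does not meet $(0,9/20]$. Outside $E$ the period is locally constant and the $\beta_j$ are continuous. There is a sequence of values $K\notin E$, tending to infinity, along which $\rho(K)\ge1-O(K^{-1}\log K)$.

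*Proof:* If $|w_j|=\gamma$, then $w_{j+1}=w_0$, so the sequence repeats without leaving $[-\gamma,\gamma]$ and $K\in E$. Hence for $K\notin E$ all the defining inequalities are strict. This gives the assertions on closedness and continuity. For $K\le9/20$ we have

$$|w_1|=\frac{1-2K^2}{2K(K+1)}>\frac37\ge\gamma,$$

so the period is two.

*Measure zero.* Let $K>1/4$. While $|w_j|\le\gamma$, put $t_j=\sqrt{(1+w_j)/(1-w_j)}$. Then $t_0=\sqrt{2K+1}$, $t_j\le t_0$, and (4.2) becomes

$$t_{j+1}^2+1=\frac{K+1}{K}\Big(t_j-\frac1{t_j}\Big)^2 .$$

Thus $t_j=h_\pm(K,t_{j+1})$ for one of the two signs, where

$$h_\pm(K,r)=\sqrt{1+a^2}\pm a,\qquad a=\frac12\sqrt{\frac{K(r^2+1)}{K+1}} .$$

As in Boole's classical identity for the map $t-1/t$, the derivatives of the two branches have a simple sum:

$$|\partial_rh_+|+|\partial_rh_-|=2\,\partial_ra\le\sqrt{K/(K+1)}. \tag{4.3}$$

For a word $S=(S_1,\dots,S_j)$ of signs and $r>0$, define

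$$r_0=\min\{r,t_0\},\qquad r_i=\min\{h_{S_i}(K,r_{i-1}),t_0\},$$

$$\Phi_S(K,r)=h_{S_j}(K,r_{j-1}),\qquad\Pi_S(K,r)=\prod_{i=1}^j|\partial_rh_{S_i}(K,r_{i-1})|.$$

These functions are locally Lipschitz, and their derivatives are understood almost everywhere. The chain rule and (4.3) give

$$|\partial_r\Phi_S|\le\Pi_S,\qquad\sum_{|S|=j}\Pi_S\le\big(K/(K+1)\big)^{j/2}. \tag{4.4}$$

We claim that $|\partial_K\log r_i|\le1/(2K+1)$. This bound holds for $t_0$ and $r_0$. Suppose it holds for $r_{i-1}$. Since $r_{i-1}^2\le2K+1$, we have $a^2\le K/2$, and so $a/\sqrt{1+a^2}\le\gamma$. Therefore

$$\Big|\frac{d}{dK}\log h_\pm(K,r_{i-1})\Big|\le\gamma\Big(\frac1{2K(K+1)}+\frac{2K+1}{2K+2}\cdot\frac1{2K+1}\Big)=\frac1{2\sqrt{K(K+2)}} .$$

The last number is less than $1/(2K+1)$ because $K>1/4$, which proves the claim. It also follows that $F_S(K)=\log t_0-\log\Phi_S(K,1)$ satisfies

$$F_S'(K)\ge\frac1{2K+1}-\frac1{2\sqrt{K(K+2)}}>0\qquad\text{for every word }S. \tag{4.5}$$

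If some $w_j=0$, then $t_j=1$ and $F_S(K)=0$ for some word. By (4.5) there are only countably many such $K$. It remains to treat the set $E'$ of those $K>1/4$ for which $0<|w_j|\le\gamma$ for all $j$.

Fix $\bar K>1/4$ and a compact interval $W\subset(1/4,\infty)$ around it. Choose a compact interval $Y\subset(0,\infty)$ containing $1$ and all the $t_j$ arising from $K\in E'\cap W$. Choose $\lambda>1$ with $\lambda^2\bar K/(\bar K+1)<1$. For $(K,r)\in W\times Y$, the $r_i$ stay in a compact subset of $(0,\infty)$. By the claim they differ from their values at $\bar K$ by $O(|K-\bar K|)$, uniformly in $i$ and $S$. After shrinking $W$ we therefore have $\Pi_S(K,r)\le\lambda^{|S|}\Pi_S(\bar K,r)$.

Let $K\in E'\cap W$. For every $j$ there is a word of length $j$ with $t_0=\Phi_S(K,t_j)$, and hence with

$$|F_S(K)|\le M\lambda^j\int_Y\Pi_S(\bar K,r)\,dr .$$

By (4.5), this inequality confines $K$ to an interval whose length is at most a constant times its right side. By (4.4) these lengths have sum $O\big(\lambda^j(\bar K/(\bar K+1))^{j/2}\big)$, which tends to zero. So $E'\cap W$ is null, and $E$ is null.

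*Slow rates.* Let $K>1$ and $\zeta_j=(1+w_j)/(1-w_j)$, so that $\zeta_0=2K+1$. While $\zeta_j>2$,

$$\zeta_j-\zeta_{j+1}=3-\frac1{\zeta_j}-\frac{(\zeta_j-1)^2}{K\zeta_j}\in(1,3).$$

Let $J(K)$ be the first index with $\zeta_J\le2$. Then $J\ge(2K-1)/3$, and $J$ is locally constant wherever $\zeta_J<2$. As $J$ is unbounded, there are arbitrarily large $K$ with $\zeta_J=2$.

For these $K$ we have $w_J=1/3$ and $w_{J+1}=(1-3K)/(K+1)<-1$, so $N=J+2$. Also $\zeta_{J-i}\ge2+i$, that is, $w_{J-i}\ge(i+1)/(i+3)$. The equation $p(\beta_{N-1})=0$ gives $|\beta_{N-1}|\ge K/(6K-2)>1/6$. Multiplying, we get $\rho(K)^N\ge1/(3N(N+1))$ with $N\ge2K/3$. This proves the last assertion. ∎

We can now prove the lower bound.

**Theorem 4.3** Let $I^*=\{1,2\}$, and suppose that $K(u)\notin E$ for all nonzero $u\in\Omega$. There is a $\sigma>0$, depending only on the range of $K$, such that every infinite run with exact stepsizes which converges to $x^*$ and satisfies (4.1) has

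$$\liminf_{k\to\infty}\frac{\|x_{k+1}-x^*\|}{\|x_k-x^*\|}\ge\sigma. \tag{4.6}$$

If $K$ is constant and the run meets the ridge infinitely often, then $\|x_{k+N}-x^*\|/\|x_k-x^*\|\to\rho(K)^N$.

*Proof:* The range of $K$ is a compact interval outside $E$. On it the period $N$ is constant and the $|\beta_j|$ have a positive lower bound. Any subsequence of the run on which $\chi$ is bounded has a further subsequence with a type, since its limiting directions lie in $\Omega$.

Suppose first that infinitely many $x_k$ are on the ridge. Every subsequence of these has a further subsequence of some type $(u,w_0)$. Apply Lemma 4.1 to it $N$ times. The next $N$ error ratios tend to $|\beta_0|,\dots,|\beta_{N-1}|$, and $x_{k+N}$ is eventually on the ridge. Hence every sufficiently late visit to the ridge is followed by another one $N$ steps later. These blocks of $N$ steps cover a tail of the run, and both assertions follow.

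Suppose now that only finitely many $x_k$ are on the ridge. By Lemma 3.2, $\chi(x_k)$ is bounded. By Lemma 4.1 (2) and (3), every type $(u,w)$ of a subsequence has $0<|w|\le\gamma$. The error ratios along that subsequence tend to $|w|$. Its successors have type $(u,R_K(w))$, so $R_K(w)\ge-\gamma>-1$. By (4.2) this means $w^2>K/(5K+4)$, which gives (4.6). ∎

Combining this with Theorem 3.3 removes all assumptions on the run.

**Corollary 4.4** Let all $f_i$ be strongly convex, let $I^*=\{1,2\}$, and suppose that $K$ takes no value in $E$. Use Powell's scheme and exact stepsizes. Then, for every $x_0$ and every positive definite $B_0$, the run either terminates at $x^*$, or converges R-linearly and satisfies (4.6). In the second case it is neither R-superlinear nor $j$-step Q-superlinear for any $j$. ∎

In the plane the hypothesis on $K$ excludes only a closed null set of values of one number. In any dimension it holds on the open class of problems with $0<K(u)<9/20$ for all nonzero $u\in\Omega$. For example, take

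$$f_1(\xi_1,\xi_2)=7\xi_1^2+\xi_2^2+\xi_2,\qquad f_2(\xi_1,\xi_2)=3\xi_1^2+\xi_2^2-\xi_2 .$$

Here $K=2/5$, $N=2$, $\beta_0=2/7$ and $\beta_1=-1/4$. On a run that keeps meeting the ridge, the stepsizes tend alternately to $5/7$ and $5/4$, and the two-step error ratio tends to $1/14$.

We next show that the cycle attracts, even when the search is only approximate.

**Lemma 4.5** Let $H$ be positive definite, let $0\neq u\in\Omega$ with $K(u)\notin E$, and use Powell's scheme. There is an $\eta_1>0$ with the following property. Suppose that $x_0\ne0$, that

$$\|x_0\|,\quad\chi(x_0),\quad\angle(x_0,u),\quad\|B_0-H\|$$

are at most $\eta_1$, and that each stepsize is within $\eta_1$ of an exact one. Then the run is infinite, and its error ratios stay in a compact subinterval of $(0,1)$. If the stepsizes are exact, then (3.1) holds eventually for each $\omega<\frac12$, and

$$\|x_{k+N}-x^*\|/\|x_k-x^*\|\to\rho(K')^N, \tag{4.7}$$

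where $K'\notin E$ is a value of the function $K$ and $N$ is its period.

*Proof:* Take $H=I$, and let $N$ and $\beta_j$ belong to $K(u)$. Call $(x,B)$ an *$\eta$-pair* if $x\ne0$ and $\|x\|$, $\chi(x)$, $\angle(x,u)$ and $\Psi(B)$ are at most $\eta$. Any sequence of $\eta$-pairs with $\eta\to0$ has type $(u,w_0)$ and satisfies (4.1).

Apply Lemma 4.1 and (3.5) to such sequences $N$ times. We find that for each small $\nu>0$ there is an $\eta>0$ with the following property. In the steps $j=0,\dots,N-1$ from an $\eta$-pair, with stepsize errors at most $\eta$, we have

$$\|x_{k+1}-\beta_jx_k\|\le\nu\|x_k\|,\qquad\|B_k-I\|,\ \|B_{k+1}-I\|\le\nu,\qquad\chi(x_k)\le M,\qquad0<\alpha_k<2, \tag{4.8}$$

and at the last of these steps an exact stepsize leads to the ridge. The constants here and below do not depend on $\nu$.

We show by induction that every block of $N$ steps starts at an $\eta$-pair, if $\eta_1$ is small enough. As long as this has been so, the error ratios lie in a fixed compact subinterval of $(0,1)$. Hence $\sum\|x_k\|=O(\eta_1)$, and $\Psi(B_k)=O(\eta_1)$ by (3.5). By (3.3) the derivative of $c_i$ along the search line is $O(\|x_k\|^2)$. So the last step of a block ends at a point with $\chi=O(\eta_1)$.

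It remains to control the angle. Put $\epsilon_k=\|(B_k-I)d_k\|/\|d_k\|$. By (3.2) and (4.8), the lines spanned by $x_k$, $d_k$ and $x_{k+1}$ make angles $O(\epsilon_k+\|x_k\|)$ with each other. Thus

$$\angle(d_k,d_{k+1})=O(\epsilon_k+\epsilon_{k+1}+\|x_k\|).$$

Since $\theta=1$, the secant equation gives $(B_{k+1}-I)d_k=O(\|x_k\|\|d_k\|)$. Consequently

$$\epsilon_{k+1}\le M\|x_k\|+M\nu(\epsilon_k+\epsilon_{k+1}).$$

Fix $\nu$ so small that $M\nu\le1/3$. Then $\epsilon_{k+1}\le\frac12\epsilon_k+O(\|x_k\|)$. So both $\sum\epsilon_k$ and $\sum\angle(x_k,x_{k+1})$ are $O(\eta_1)$, and the induction is complete. For small $\nu$, (4.8) also bounds the error ratios in the original norm.

We have shown in addition that $\epsilon_k\to0$ and that $\angle(x_k,u')\to0$ for some $u'\in\Omega$ near $u$. By Lemma 4.2, $K'=K(u')$ is outside $E$ and has period $N$, if $\eta_1$ is small. With exact stepsizes the points $x_N,x_{2N},\dots$ lie on the ridge and have type $(u',w_0)$, with $w_0$ computed from $K'$. Lemma 4.1 now gives (4.7) and (3.1). ∎

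Typical nearby starting data enter this cycle after one step. We consider

$$x_0=x^*+\eta^2\xi,\qquad B_0=H+\eta\,\Xi, \tag{4.9}$$

where $\xi\in R^n$ and $\Xi$ is a symmetric matrix.

**Theorem 4.6** Let $I^*=\{1,2\}$, let $H$ be positive definite, and suppose that $K$ takes some value outside $E$. Use Powell's scheme and exact stepsizes. For almost every $(\xi,\Xi)$ and all sufficiently small $\eta>0$, the run from (4.9) is infinite, converges to $x^*$, satisfies (3.1) eventually, and has the linear rate (4.7).

*Proof:* We first show that $K(u)\notin E$ for almost every $u\in\Omega$. The rational function $\kappa(u)=u^Tc_1''(0)u/u^THu$ determines $K=\max\{\kappa,-b\kappa\}$, where $b=v_1^*/v_2^*$. If $\kappa$ is constant, the assertion is our hypothesis. Otherwise its gradient is nonzero almost everywhere, so preimages of null sets are null, and Lemma 4.2 applies.

For $\xi\ne0$ the linear map $\Xi\mapsto G\Xi\xi$ is onto $\Omega$. Hence, for almost every $(\xi,\Xi)$, we have $f_1'(0)^T\xi\ne0$, the vector $u=G\Xi\xi$ is nonzero, and $K(u)\notin E$.

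Fix such a pair and let $\eta\to0$. By Lemma 3.2, $x_1$ is on the ridge and $\alpha_0=1+O(\eta^2)$. By (3.2), $d_0=-\eta^2\xi+O(\eta^3)$, and then $x_1=\eta^3u+O(\eta^4)$. By (3.5), $B_1\to H$. Lemma 4.5 therefore applies to $(x_1,B_1)$. ∎

By Lemma 4.2 the rate in this theorem can be arbitrarily close to one, already for the two quadratics (2.2). Yet the tails of these runs meet every hypothesis of the superlinear convergence theorems in [7], including (3.1), except that of unit stepsizes.

The restriction to two active functions cannot be dropped.

**Theorem 4.7** Let $I^*=\{1,2,3\}$ and let $H$ be positive definite. Suppose that $f_i''(0)-f_j''(0)$ is positive or negative definite for all distinct $i,j\in I^*$. Use Powell's scheme and exact stepsizes. For almost every $(\xi,\Xi)$ and all sufficiently small $\eta>0$, the run from (4.9) is infinite and converges to $x^*$ Q-superlinearly.

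*Proof:* Take $H=I$, define $\epsilon_k$ as above, and put $\mu_k=\epsilon_k+\|x_k\|+1/\chi(x_k)$. Call $x$ a *tie* if $c_i(x)=c_j(x)$ for some $i\ne j$. At a tie, the relation $\sum v_l^*c_l=0$ makes all three $|c_l(x)|$ comparable.

Let $x_k$ be a tie, with $\mu_k$ small and $B_k$ near $I$. By Lemma 3.2, $x_{k+1}$ is a tie and $|1-\alpha_k|=O(\mu_k)$. For the indices tied at $x_k$, (3.3) and definiteness give

$$|c_i(x_{k+1})-c_j(x_{k+1})|\ge\|x_k\|^2/M.$$

Together with (3.2), this yields

$$0<\|x_{k+1}\|\le M\mu_k\|x_k\|,\qquad1/\chi(x_{k+1})\le M\mu_k^2. \tag{4.10}$$

For the first step consider the vectors $(f_i'(0)^T\xi)_i$ and $(\xi^Tc_i''(0)\xi)_i$ in $R^3$. By (b), the first ranges over the plane orthogonal to $(v_1^*,v_2^*,v_3^*)$, so it can be nonzero with two equal entries. The second has distinct entries for $\xi\neq0$. Both are polynomial in $\xi$. Hence, for almost every $\xi$, they are linearly independent and the first has no zero entry.

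For such $\xi$ and small $\eta$, Lemma 3.2 shows that $x_1$ is a tie, and (3.3) gives $\max_i|c_i(x_1)|\ge\|x_0\|^2/M$. So (4.10) holds for $k=0$, with a constant depending on $\xi$, and $\mu_0\to0$ as $\eta\to0$.

By induction, (4.10) and (3.5) keep $\mu_k$ and $\Psi(B_k)$ small and the error ratios below $1/2$. Summing (3.5) gives $\epsilon_k\to0$. Then $\mu_{k+1}\le\frac12\mu_k+o(1)$, so $\mu_k\to0$, and (4.10) completes the proof. ∎

We have not determined the rate for every $K\in E$, but it can differ from the one above. For instance, $K=1/\sqrt2$ has $w_1=0$. If $K$ has this constant value, Lemmas 4.1 and 3.2 show that an infinite run which converges to $x^*$, satisfies (4.1) and keeps meeting the ridge is three-step superlinear. It also remains open whether Theorem 4.6 holds for almost all starting data, near or far, when the functions are strongly convex.

We end with a consequence for nonlinear programming. Consider minimizing $f$ subject to one equation $h=0$, at a solution where $h'(x^*)\neq0$ and the second order sufficiency condition holds, with multiplier $\lambda^*$. For $\pi>|\lambda^*|$ the penalty function $f+\pi|h|$ is the maximum of $f+\pi h$ and $f-\pi h$, and near the solution (1.2) gives the usual sequential quadratic programming direction. In this case

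$$K(u)=\frac{\pi\,|u^Th''(x^*)u|-\lambda^*\,u^Th''(x^*)u}{u^THu}.$$

So, for a problem in the plane whose constraint has nonzero curvature at the solution, Theorem 4.3 applies for all fixed penalty parameters $\pi>|\lambda^*|$ outside a closed null set.

## References

1. Abbasov, M.E. (2026). "Scalable quasi-Newton hypodifferential descent for high-dimensional strongly convex minimax optimization", arXiv:2612.33702.

2. Al-Baali, M. (2014). "Damped techniques for enforcing convergence of quasi-Newton methods", Optimization Methods and Software, Vol. 29.

3. Byrd, R.H. and Nocedal, J. (1989). "A tool for the analysis of quasi-Newton methods with application to unconstrained minimization", SIAM J. Numer. Anal., Vol. 26, pp. 727-739.

4. Chamberlain, R.M., Powell, M.J.D., Lemaréchal, C. and Pedersen, H.C. (1982). "The watchdog technique for forcing convergence in algorithms for constrained optimization", Mathematical Programming Study, Vol. 16, pp. 1-17.

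5. Chen, Y. (2026). "Arbitrarily slow linear convergence of nonsmooth BFGS despite identical local variational data", arXiv:2612.20730.

6. Dixon, L.C.W. (1972). "Quasi-Newton algorithms generate identical points", Mathematical Programming, Vol. 2, pp. 383-387.

7. Han, S.P. (1978). "Superlinear convergence of a minimax method", TR78-336, Department of Computer Science, Cornell University.

8. Han, S.P. (1981). "Variable metric methods for minimizing a class of nondifferentiable functions", Mathematical Programming, Vol. 20, pp. 1-13.

9. Lewis, A.S. and Overton, M.L. (2013). "Nonsmooth optimization via quasi-Newton methods", Mathematical Programming, Vol. 141, pp. 135-163.

10. Liu, B., Li, C. and Wen, Z. (2026). "The minimum Q-order of BFGS with exact line search is one", arXiv:2609.00596.

11. Maratos, N. (1978). "Exact penalty function algorithms for finite dimensional and control optimization problems", Ph.D. thesis, University of London.

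12. Murray, W. and Overton, M.L. (1979). "Steplength algorithms for minimizing a class of nondifferentiable functions", Computing, Vol. 23, pp. 309-331.

13. Powell, M.J.D. (1971). "On the convergence of the variable metric algorithm", J. Inst. Math. Appl., Vol. 7, pp. 21-36.

14. Powell, M.J.D. (1978). "The convergence of variable metric methods for nonlinearly constrained optimization calculations", in Nonlinear Programming 3, Academic Press, New York, pp. 27-63.

15. Yuan, Y. (1984). "An example of only linear convergence of trust region algorithms for non-smooth optimization", IMA J. Numer. Anal., Vol. 4, pp. 327-335.

16. Zhou, J.L. and Tits, A.L. (1993). "Nonmonotone line search for minimax problems", J. Optim. Theory Appl., Vol. 76, pp. 455-476.
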